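\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}

\allowdisplaybreaks

\begin{document}

\title{Admissible estimators for infinite-dimensional Poisson and Gaussian channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Zakai and R\'eveillac showed that Bayesian estimators for Gaussian and Poisson channels are logarithmic Malliavin gradients of a likelihood ratio. We prove a converse. We consider the white noise channel under quadratic loss, and the Poisson channel under relative entropy loss, with a positive dark current and a finite reference measure on a compact metric space. In both channels every admissible estimator, with no regularity assumption, is the logarithmic gradient of the likelihood ratio of a $\sigma$-finite prior, and the associated Dirichlet form is recurrent. The prior may have to be carried by signals outside the input space, whose outputs are singular with respect to the noise. When all square-integrable inputs are allowed and the estimator satisfies a Lipschitz condition, these two properties are also sufficient for admissibility. This gives infinite-dimensional forms of the complete class theorem of Sacks and Brown and of the recurrence criterion of Brown and Johnstone.
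\end{abstract}

\section{Introduction}

In the Gaussian channel one observes $Y=X+w$, where $w$ is a white noise and the input $X$ belongs to a Hilbert space $H$. Let $m$ be the density of the law of $Y$ with respect to the law of $w$. Zakai \cite{Zakai} proved that
\begin{equation}\label{eq:Z}
\E[X\mid Y=y]=\nabla\log m(y),
\end{equation}
where $\nabla$ is the Malliavin gradient. In the Poisson channel, $Y$ is a Poisson process whose intensity $X$ is the sum of a dark current $\lambda$ and a non-negative signal. R\'eveillac \cite{Reveillac} obtained the counterpart of (\ref{eq:Z}),
\begin{equation}\label{eq:R}
\E[X_s\mid Y=y]=1+\frac{D_sm(y)}{m(y)}=\frac{m(y+\delta_s)}{m(y)}.
\end{equation}
The losses which link these estimators to mutual information are the quadratic loss in the first case and the relative entropy loss in the second \cite{GSV,AW}.

Both formulas start from a prior. Suppose that there is none, and that we only ask for an \textit{admissible} estimator, that is, one whose risk cannot be lowered at some input without being raised at another. Must it still have the form (\ref{eq:Z}) or (\ref{eq:R})? And which likelihood ratios give admissible estimators?

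In finite dimension these questions have classical answers. Admissible estimators of a normal mean are Bayesian for a $\sigma$-finite prior (Sacks \cite{Sacks}, Brown \cite{Brown71}). Under a bounded risk condition, such an estimator is admissible if and only if an associated diffusion is recurrent \cite{Brown71}; see \cite{Roshka} for recent work on this criterion. For finitely many Poisson means, complete classes were described by Brown and Farrell \cite{BF}, and Johnstone \cite{J84,J86} related admissibility under a weighted quadratic loss to the recurrence of birth-and-death chains.

In infinite dimension, Mandelbaum \cite{Mandelbaum} characterized the admissible \textit{linear} estimators in the Gaussian model. Stein-type estimators were constructed in \cite{BW,PR08,PR09}, and Komaki \cite{Komaki} proved admissibility for a class of kernel mixture priors on Poisson intensities. We know of no complete class theorem in terms of priors, and no recurrence criterion, for general nonlinear estimators on either space.

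We prove the following two statements, in both channels. In the Poisson channel we assume $\lambda>0$ and a finite reference measure on a compact metric space.
\begin{itemize}
\item[(A)] For any set of inputs, every admissible estimator is given by (\ref{eq:Z}) or (\ref{eq:R}), where $m$ is the likelihood ratio of a $\sigma$-finite prior on an enlarged input space $\bar H$. Moreover the Dirichlet form attached to $m$ is recurrent (Theorems \ref{th:PN} and \ref{th:GN}).
\item[(B)] If the set of inputs is the whole space $H$, a Lipschitz estimator is admissible if and only if it has the two properties in (A) (Theorems \ref{th:PS} and \ref{th:GS}).
\end{itemize}
The space $\bar H$ consists of arbitrary sequences in the Gaussian case and of finite measures in the Poisson case. The Lipschitz condition (Definition \ref{def:lip}) bounds the Malliavin derivative of the estimator. In the Gaussian case it holds for all of Mandelbaum's estimators. Some condition is needed there, by a one-dimensional example of Brown \cite{Brown79}. We do not characterize admissibility outside the Lipschitz class.

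Two phenomena prevent a direct passage to the limit from finite dimension. First, the prior of an admissible estimator may give no mass to $H$. Mandelbaum's estimators already show this in the Gaussian case. We exhibit an admissible estimator of a Poisson intensity whose only prior is carried by singular measures. Secondly, an estimator can be inadmissible although each of its finite-dimensional sections is Bayesian for a proper prior.

In the Gaussian case we reverse the classical order of the argument: recurrence is proved first, and is then used to construct the prior. The proof of (B) rests on a weighted Poincar\'e inequality whose constant does not depend on the dimension.

The paper is organized as follows. Section \ref{sec:analysis} contains the tools from stochastic analysis. In Section \ref{sec:bayes} we extend (\ref{eq:Z}) and (\ref{eq:R}) to priors on $\bar H$ and recall the methods of Stein and Blyth. Sections \ref{sec:poisson} and \ref{sec:gauss} treat the Poisson and the Gaussian channel. Examples are given in Section \ref{sec:examples}.

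\section{Analysis on the Poisson and Wiener spaces}
\label{sec:analysis}

The same notation is used for both channels. The output lies in $\Omega$, its law for the input $x\in\bar H$ is $\PP_x$, and $\PP$ is the law of the noise. The corresponding expectations are $\E_x$ and $\E$. For $x\in H$ the law $\PP_x$ is equivalent to $\PP$, with density $L_x$.

\subsection{The Poisson space}

Let $S$ be a compact metric space, $\nu\neq0$ a finite measure on $S$, and $\lambda>0$. Let $\Omega$ be the set of finite sums of Dirac masses on $S$, and $\emptyset$ the empty sum. The total mass of a measure $x$ is written $|x|$. We set
$$H=\{x\in L^2(\nu):x\geq\lambda\},\qquad \bar H=\{\text{finite measures }x\geq\lambda\nu\}.$$
A function $x$ is identified with the measure $x\nu$, and $\bar H$ has the weak topology. On configurations of $k$ points, $\PP_x$ is the image of $e^{-|x|}x^{\otimes k}/k!$. We take $\PP=\PP_\nu$. Put
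$$D_sf(y)=f(y+\delta_s)-f(y),\qquad \Gamma_x(f)=\int_S(D_sf)^2\,x(ds).$$
We use the Mecke formula, valid for $F\geq0$,
\begin{equation}\label{eq:mecke}
\E_x\int_SF(Y,s)\,x(ds)=\E_x\sum_{s\in Y}F(Y-\delta_s,s),
\end{equation}
its iterates, and the Poincar\'e inequality, valid for square-integrable $f$ (see \cite{LP}),
\begin{equation}\label{eq:poinc}
\Var_x(f)\leq\E_x\Gamma_x(f).
\end{equation}

An estimator is a measurable map $a:\Omega\times S\to[0,\infty)$ such that $a(y)=a(y,\cdot)\in L^1(\nu)$. The loss is
$$\cL(x,a)=\int_S\ell(x_s,a_s)\,\nu(ds),\qquad \ell(u,v)=u\log(u/v)-u+v.$$
We record the elementary bounds
\begin{equation}\label{eq:ell}
(\sqrt u-\sqrt v)^2\leq\ell(u,v)\leq\frac{(u-v)^2}{v},\qquad
\ell(u,v)\leq C(\sqrt u-\sqrt v)^2\Big(1+\log_+\frac uv\Big).
\end{equation}

\subsection{The Wiener space}

After choosing an orthonormal basis we may take $H=\ell^2$ and $\Omega=\bar H=\R^\N$, with the product topology. Under $\PP_x$ the coordinates are independent with laws $N(x_i,1)$, and $\PP=\PP_0$. The set of finitely supported sequences is denoted by $c_{00}$.

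We say that $f$ has gradient $\nabla f=(\partial_if)_i$ if, for each $i$ and on almost every line in the $i$-th direction, $f$ agrees a.e.\ with a locally absolutely continuous function with derivative $\partial_if$. We put $\Gamma_x(f)=\|\nabla f\|^2$. Inequality (\ref{eq:poinc}) holds by tensorization of the one-dimensional inequality.

Let $\mathbb D$ be the Hilbert space of functions with $\|\psi\|_{\mathbb D}^2=\E[\psi^2+\|\nabla\psi\|^2]<\infty$. If $\|\nabla f\|$ is bounded, then $\E e^{cf^2}<\infty$ for some $c>0$ by Gaussian concentration. Together with the logarithmic Sobolev inequality and the variational formula for entropy, this gives
\begin{equation}\label{eq:mult}
\E[f^2\psi^2]\leq C_f\|\psi\|_{\mathbb D}^2,\qquad\psi\in\mathbb D.
\end{equation}
We refer to \cite{Bogachev} for these facts. By translation they hold under each $\PP_x$.

An estimator is a measurable map $a:\Omega\to\ell^2$, and the loss is $\cL(x,a)=\|x-a\|^2$.

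\subsection{A weighted Poincar\'e inequality}

For a positive function $\omega$ on $\Omega$ let
$$\Gamma_x^\omega(f)(y)=\int_S\omega(y+\delta_s)^2(D_sf(y))^2\,x(ds),\qquad\text{respectively}\quad\Gamma_x^\omega(f)=\omega^2\|\nabla f\|^2.$$
The next lemma is an estimate of Agmon's type.

\begin{lemma}\label{lem:wp}
Suppose that $\Gamma_x(\omega)\leq\omega^2/8$, $\PP_x$-a.s. If $f$ is bounded and $\mu$ is a median of $f$ under $\PP_x$, then
$$\E_x[(f-\mu)^2\omega^2]\leq8\,\E_x\Gamma_x^\omega(f).$$
\end{lemma}

\begin{proof}
The hypothesis also holds for $\omega\wedge N$. In the Poisson case this follows from $|D_s(\omega\wedge N)|/(\omega\wedge N)\leq|D_s\omega|/\omega$. By monotone convergence we may therefore suppose that $\omega$ is bounded.

Let $\varphi$ be $(f-\mu)_+$ or $(f-\mu)_-$. It vanishes with probability at least $1/2$, so $\E_x[\varphi^2\omega^2]\leq2\Var_x(\varphi\omega)$. We have $D_s(\varphi\omega)=\omega(\cdot+\delta_s)D_s\varphi+\varphi D_s\omega$, and the usual product rule in the Gaussian case. Hence (\ref{eq:poinc}) gives
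$$\E_x[\varphi^2\omega^2]\leq4\E_x\Gamma_x^\omega(\varphi)+4\E_x[\varphi^2\Gamma_x(\omega)]\leq4\E_x\Gamma_x^\omega(\varphi)+\tfrac12\E_x[\varphi^2\omega^2].$$
Absorb the last term and add the inequalities for the two choices of $\varphi$.
\end{proof}

\section{Conditional mean estimators and admissibility}
\label{sec:bayes}

\subsection{Generalized priors}

\begin{definition}
A generalized prior is a non-zero $\sigma$-finite measure $\pi$ on $\bar H$ such that $M=\int\PP_x\,\pi(dx)$ has a finite density $m$ with respect to $\PP$. We call $m$ its likelihood ratio.
\end{definition}

In contrast with \cite{Zakai,Reveillac}, the individual laws $\PP_x$ may be singular with respect to $\PP$. In the Gaussian case, generalized priors of finite mass are the randomized shifts which Shamov \cite{Shamov} identified with subcritical Gaussian multiplicative chaos.

Since $M$ is $\sigma$-finite, the joint measure can be disintegrated as
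$$J(dx,dy)=\pi(dx)\PP_x(dy)=M(dy)\pi_y(dx),$$
where the $\pi_y$ are probability measures. We write $\pi_y(g)=\int g\,d\pi_y$, and we denote the mean of $\pi_y$ by $a_\pi(y)$. Note that a $\PP$-null set is $\PP_x$-null for $\pi$-almost every $x$. For such $x$, inequality (\ref{eq:poinc}) and Lemma \ref{lem:wp} therefore apply to functions which are only defined $\PP$-a.e.

\begin{lemma}\label{lem:bayes}
Let $\pi$ be a generalized prior. Then $m>0$ a.e., and $a_\pi$ is given by (\ref{eq:R}), respectively (\ref{eq:Z}). More precisely, in the Poisson case, for every $k$ and a.e.\ $y$,
\begin{equation}\label{eq:moments}
m(y)\int x^{\otimes k}\,\pi_y(dx)=m(y+\delta_{s_1}+\dots+\delta_{s_k})\,\nu^{\otimes k}(ds).
\end{equation}
In the Gaussian case, for every $q\in c_{00}$ and a.e.\ $y$,
\begin{equation}\label{eq:tilt}
m(y+q)\,\pi_{y+q}(dx)=e^{\langle q,x\rangle}m(y)\,\pi_y(dx).
\end{equation}
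\end{lemma}

\begin{proof}
Apply the iterated Mecke formula under $\PP_x$, integrate with respect to $\pi$, and apply it again under $\PP$. This gives (\ref{eq:moments}). In particular $m(y+\delta_s)\geq\lambda m(y)$. As $m(\emptyset)>0$, we get $m>0$ a.e.

Relation (\ref{eq:tilt}) follows in the same way from the Cameron--Martin formula. It shows that $\{m>0\}$ is a.s.\ invariant under $c_{00}$, so this set has probability one. It also shows that $\pi_y$ has a finite Laplace transform on $c_{00}$ for a.e.\ $y$. By Fubini's theorem, $m$ agrees a.e.\ on almost every coordinate line with a multiple of this Laplace transform. Differentiation gives (\ref{eq:Z}).
\end{proof}

If $g\geq0$ is bounded and not $\pi$-negligible, then $g\pi$ is a generalized prior with likelihood ratio $\pi_y(g)\,m(y)$. By (\ref{eq:poinc}), $a_\pi$ determines $m$ up to a constant factor. The following property thus depends only on $a_\pi$.

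\begin{definition}
Set $\cE(h)=\int\Gamma_x(h)(y)\,J(dx,dy)$. The generalized prior $\pi$ is recurrent if there exist $h_n\in L^2(M)$ with $0\leq h_n\leq1$, $h_n\to1$ a.e.\ and $\cE(h_n)\to0$.
\end{definition}

This is the usual criterion for the recurrence of a Dirichlet form \cite[Section 1.6]{FOT}. In the Poisson case,
\begin{equation}\label{eq:energy}
\cE(h)=\iint(D_sh(y))^2a_\pi(y,s)\,\nu(ds)M(dy)=\int\sum_{s\in y}\big(h(y)-h(y-\delta_s)\big)^2M(dy).
\end{equation}
This is the form of the process in which points are born at rate $a_\pi(y,s)\nu(ds)$ and die at rate one. In the Gaussian case $\cE(h)=\int\|\nabla h\|^2dM$, which is the form of Brown's diffusion, with drift $a_\pi(y)-y$. Only the analytic definition will be used.

\begin{definition}\label{def:lip}
An estimator $a$ is Lipschitz if there is a constant $\kappa>0$ such that
\begin{itemize}
\item in the Poisson case, $a(\emptyset)\in L^2(\nu)$ and $|D_sa(y,t)|\leq\kappa$ for a.e.\ $(y,s,t)$;
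\item in the Gaussian case, $\|a(y+q)-a(y)\|\leq\kappa\|q\|$ a.e., for each $q\in c_{00}$.
\end{itemize}
\end{definition}

\subsection{The methods of Stein and Blyth}

The risk of an estimator is $R(x,a)=\E_x\cL(x,a(Y))\in[0,\infty]$. Let $\Theta$ be a non-empty subset of $H$. We say that $a$ is \textit{admissible on $\Theta$} if no estimator $a'$ satisfies $R(\cdot,a')\leq R(\cdot,a)$ on $\Theta$ with strict inequality somewhere.

Let $\Pi$ be a finite measure on $H$ with likelihood ratio $m_\Pi$, and suppose that its Bayes risk $r(\Pi)=\inf_a\int R(x,a)\Pi(dx)$ is finite. Both losses are Bregman divergences, so
\begin{equation}\label{eq:regret}
\int R(x,a)\,\Pi(dx)=r(\Pi)+\Delta(\Pi,a),\qquad\Delta(\Pi,a):=\E[m_\Pi\,\cL(a_\Pi,a)].
\end{equation}
The next two lemmas are versions of results of Stein \cite{Stein} and Blyth \cite{Blyth}.

\begin{lemma}\label{lem:stein}
If $a$ is admissible on $\Theta$, there exist $x_0\in\Theta$ and finitely supported measures $\Pi_n$ on $\Theta$ such that $\Pi_n(\{x_0\})=1$ and $\Delta(\Pi_n,a)\leq2^{-n}$.
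\end{lemma}

\begin{proof}
A constant estimator with value in $H$ has finite risk everywhere. Hence the set $\Theta_0=\{x\in\Theta:R(x,a)<\infty\}$ contains a point $x_0$.

Parametrize an estimator $a'$ by $b=\sqrt{a'}\in L^2(\PP_{x_0}\otimes\nu)$ in the Poisson case, and by $b=a'\in L^2(\PP_{x_0};\ell^2)$ in the Gaussian case. Each risk is a convex function of $b$, and it is lower semicontinuous by Fatou's lemma. The sublevel sets of the risk at $x_0$ are bounded, hence weakly compact.

Let $\varepsilon=2^{-n}$. By admissibility, the weakly closed conditions
$$R(x_0,a')\leq R(x_0,a)-\varepsilon,\qquad R(x,a')\leq R(x,a)+\eta\quad(x\in\Theta_0\setminus\{x_0\},\ \eta>0)$$
are incompatible. By compactness they are already incompatible for one $\eta>0$ and finitely many points $x_1,\dots,x_k$. So the vector $v^*=(-\varepsilon,\eta,\dots,\eta)$ lies outside the convex set
$$\mathcal K=\{v\in\R^{k+1}:\text{ for some }a',\ v_i\geq R(x_i,a')-R(x_i,a)\text{ for }0\leq i\leq k\}.$$
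There is $p\neq0$ such that $p\cdot v\geq p\cdot v^*$ on $\mathcal K$, and necessarily $p\geq0$. Since $0\in\mathcal K$, we have $\varepsilon p_0\geq\eta\sum_{i\geq1}p_i$, and so $p_0>0$. Put $\Pi_n=\sum_i(p_i/p_0)\delta_{x_i}$. Its Bayes estimator has finite risks, and it improves on the integrated risk of $a$ by at most $\varepsilon$.
\end{proof}

The same compactness and Zorn's lemma show that every inadmissible estimator is dominated by an admissible one. A class containing all admissible estimators is therefore complete.

\begin{lemma}\label{lem:blyth}
Let $\Pi_n$ be finite measures on $H$ with finite Bayes risks. Suppose that $\Delta(\Pi_n,a)\to0$ and that $m_{\Pi_n}$ converges in probability to a positive function. Then $a$ is admissible on $H$.
\end{lemma}

\begin{proof}
If $R(\cdot,a')\leq R(\cdot,a)$, then $\Delta(\Pi_n,a')\leq\Delta(\Pi_n,a)$ by (\ref{eq:regret}). Let $d(a,a')$ be $\|\sqrt a-\sqrt{a'}\|_{L^2(\nu)}$, respectively $\|a-a'\|$. Since $d^2\leq\cL$, we get $\E[m_{\Pi_n}d(a,a')^2]\leq4\Delta(\Pi_n,a)$. By Fatou's lemma, $a'=a$ a.e.
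\end{proof}

\section{Admissibility and recurrence: the Poisson case}
\label{sec:poisson}

\subsection{The complete class theorem}

\begin{theorem}\label{th:PN}
In the Poisson channel, let $a$ be admissible on a non-empty set $\Theta\subset H$. Then there is a recurrent generalized prior $\pi$, carried by the closure of $\Theta$ in $\bar H$, such that
$$a(y,s)=a_\pi(y,s)=1+\frac{D_sm(y)}{m(y)}\quad\text{a.e.}$$
\end{theorem}

\begin{proof}
\textit{Step 1: the likelihood ratio.} Take $\Pi_n$ from Lemma \ref{lem:stein}, and write $m_n=m_{\Pi_n}$ and $a_n=a_{\Pi_n}$. Since $m_n\geq L_{x_0}>0$, the series $\sum_n\|\sqrt{a_n(y)}-\sqrt{a(y)}\|^2_{L^2(\nu)}$ converges for a.e.\ $y$. For such $y$ we have $a_n(y)\to a(y)$ both $\nu$-a.e.\ and in $L^1(\nu)$. In particular $a\geq\lambda$.

Divide $\Pi_n$ by $m_n(\emptyset)$, which is at least $L_{x_0}(\emptyset)$. Now $m_n(\emptyset)=1$, and still $\Delta(\Pi_n,a)\to0$. Since $m_n(y+\delta_s)=a_n(y,s)m_n(y)$, induction on the number of points shows that $m_n$ converges a.e.\ to a positive finite function $m$ such that
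$$m(y+\delta_s)=a(y,s)\,m(y).$$
Put $M=m\PP$ and $h_n=\sqrt{m_n/m}$. Then $h_n\in L^2(M)$, $h_n\to1$ a.e., and
\begin{equation}\label{eq:Prec}
\iint(D_sh_n)^2\,a\,d\nu\,dM=\E\Big[m_n\int_S(\sqrt{a_n}-\sqrt a)^2d\nu\Big]\leq\Delta(\Pi_n,a)\to0.
\end{equation}

\textit{Step 2: uniform integrability.} The measures $\rho_n(dx)=e^{|\nu|-|x|}\Pi_n(dx)$ are probabilities. Their $k$-th moment measures have density $m_n$, where a function on $\Omega$ is viewed as a function on each $S^k$. The means $\int|x|\,d\rho_n=|a_n(\emptyset)|$ are bounded. So along a subsequence $\rho_n$ converges weakly to a probability $\rho$ on the closure of $\Theta$.

Pointwise convergence of $m_n$ does not identify the moments of $\rho$: mass could escape to infinity or concentrate on a null set. To exclude this, fix $K>0$, put $\chi_K(x)=(1-|x|/K)_+$, and let $m_n^K$ be the density of the moment measures of $\chi_K\rho_n$. Then
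\begin{equation}\label{eq:sandwich}
m_n(y)\Big(1-\frac{|a_n(y)|}{K}\Big)\leq m_n^K(y)\leq m_n(y),\qquad\int_Sm_n^K(y+\delta_s)\,\nu(ds)\leq Km_n^K(y).
\end{equation}

We claim that $(m_n^K)_n$ is uniformly integrable on each $S^k$. This is clear for $k=0$. Suppose it holds for $k$. By Egorov's theorem there is a set $A\subset S^k$, with arbitrarily small complement, on which $m(y)|a(y)|$ is bounded and $m_n(y+\delta_\cdot)\to m(y+\delta_\cdot)$ in $L^1(\nu)$ uniformly in $y$. Thus $m_n$ converges in $L^1(A\times S)$, and $m_n^K\leq m_n$ is uniformly integrable on $A\times S$. The integral of $m_n^K$ over $A^c\times S$ is at most $K\int_{A^c}m_n^K$, which is uniformly small by the induction hypothesis. The claim follows.

\textit{Step 3: the prior.} The map $x\mapsto\chi_K(x)x^{\otimes k}$ is bounded and weakly continuous. Hence $m_n^K\nu^{\otimes k}$ converges weakly to $\int\chi_K(x)x^{\otimes k}\rho(dx)$. By the Dunford--Pettis theorem this limit has a density $m^K$, which is a weak limit of $m_n^K$ in $L^1$. Passing to the limit in (\ref{eq:sandwich}) on sets of uniform convergence, we obtain
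$$m\,(1-|a|/K)\leq m^K\leq m\quad\text{a.e.}$$
Letting $K\to\infty$ gives $\int x^{\otimes k}\rho(dx)=m\,\nu^{\otimes k}$ for every $k$. This means that $\pi(dx)=e^{|x|-|\nu|}\rho(dx)$ is a generalized prior with likelihood ratio $m$. By Lemma \ref{lem:bayes}, $a=a_\pi$. By (\ref{eq:Prec}), the functions $h_n\wedge1$ show that $\pi$ is recurrent.
\end{proof}

\subsection{The recurrence criterion}

In this subsection $C$ denotes constants which depend only on $\kappa$, $\lambda$ and $|\nu|$. We need a weight which dominates the loss, has bounded posterior mean, and varies slowly enough for Lemma \ref{lem:wp}. For $x\in H$ set
$$\zeta_t=\frac{x_t-a(y,t)}{\sqrt{x_t+a(y,t)}},\qquad W(x,y)=1+\int_S\big(\zeta_t^2+(\zeta_t)_+^4\big)\,\nu(dt).$$

\begin{lemma}\label{lem:W}
Let $\pi$ be a generalized prior such that $a=a_\pi$ is a Lipschitz estimator. Then $\pi$ is carried by $H$, and the following bounds hold almost everywhere:
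\begin{itemize}
\item[i)] $\int_S(x_t-a(y,t))^2/a(y,t)\,\nu(dt)\leq CW(x,y)$;
\item[ii)] $\int W(x,y)\,\pi_y(dx)\leq C$;
\item[iii)] $\Gamma_x(W(x,\cdot))\leq CW(x,\cdot)^{3/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $a_t=a(y,t)$, and recall that $a_t\geq\lambda$. Choose increasing finite partitions of $S$ which generate the Borel sets. Let $x^j_t=x(B)/\nu(B)$, where $B$ is the cell of the $j$-th partition which contains $t$, and define $a_t^j$ in the same way. The ratio $m(y+\delta_{s_1}+\dots+\delta_{s_k})/m(y)$ is at most $\prod_{i=1}^k(a_{s_i}+(i-1)\kappa)$. So (\ref{eq:moments}) gives
\begin{equation}\label{eq:gamma}
\int(x_t^j)^k\,\pi_y(dx)\leq a_t^j\,(a_t^j+\kappa)\cdots(a_t^j+(k-1)\kappa).
\end{equation}
For $k=2$ this yields $\int\|x^j-a^j\|_{L^2(\nu)}^2\,\pi_y(dx)\leq\kappa|a(y)|$. Therefore, for $\pi_y$-a.e.\ $x$, the martingale $x^j-a^j$ is bounded in $L^2(\nu)$, and $x-a(y)\nu$ has a density in $L^2(\nu)$. Take $y=\emptyset$. Since $\pi_\emptyset$ is equivalent to $\pi$ and $a(\emptyset)\in L^2(\nu)$, the prior is carried by $H$.

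i) If $x_t\leq2a_t$, the integrand is at most $3\zeta_t^2$. If $x_t>2a_t$, then
\begin{equation}\label{eq:out}
x_t\leq6(\zeta_t)_+^2,
\end{equation}
and the integrand is at most $x_t^2/\lambda\leq C(\zeta_t)_+^4$.

ii) By Fatou's lemma, (\ref{eq:gamma}) holds without the index $j$ for a.e.\ $t$. Under $\pi_y$ the variance of $x_t$ is thus at most $\kappa a_t$. Moreover, for $0\leq\tau\leq1/(2\kappa)$,
$$\int e^{\tau(x_t-a_t)}\pi_y(dx)\leq e^{-\tau a_t}(1-\kappa\tau)^{-a_t/\kappa}\leq e^{\kappa a_t\tau^2}.$$
Take $\tau=\sqrt{\lambda/a_t}/(2\kappa)$ and use $|\zeta_t|\leq|x_t-a_t|/\sqrt{a_t}$. The posterior means of $\zeta_t^2$ and $(\zeta_t)_+^4$ are then at most $C$.

iii) Formula (\ref{eq:R}) gives the symmetry
\begin{equation}\label{eq:sym}
a(y,s)\,D_sa(y,t)=a(y,t)\,D_ta(y,s).
\end{equation}
Hence $|D_sa_t|\leq\kappa\min(1,a_t/a_s)\leq\kappa\sqrt{a_t/a_s}$. The derivative of $\zeta_t$ with respect to $a_t$ is at most $\frac32(x_t+a_t)^{-1/2}$ in absolute value. Adding a point changes $x_t+a_t$ by a bounded factor, because $a\geq\lambda$. It follows that
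$$|D_s\zeta_t|\leq C\min\big((x_t+a_t)^{-1/2},\,a_s^{-1/2}\big)\leq C,$$
and consequently
$$|D_sW|\leq C\int_S|D_s\zeta_t|\,\big(1+|\zeta_t|+(\zeta_t)_+^3\big)\,\nu(dt).$$
Using the second term of the minimum and H\"older's inequality, we get $|D_sW|\leq Ca_s^{-1/2}W^{3/4}$. Using the first term and $|\zeta_t|\leq\sqrt{x_t+a_t}$, we get $|D_sW|\leq C\int(1+\zeta_+^2)\,d\nu\leq CW^{1/2}$. We apply the former bound where $x_s\leq2a_s$, and the latter together with (\ref{eq:out}) elsewhere:
$$\int_S(D_sW)^2x_s\,\nu(ds)\leq CW^{3/2}+CW\int_S\zeta_+^2\,d\nu\leq CW^{3/2}.$$
This proves iii).
\end{proof}

We now turn a cutoff function of the output into a cutoff function of the input. This plan is Brown's \cite{Brown71}. Bounding the regret by a posterior variance is an idea of Eaton \cite{Eaton}.

\begin{theorem}\label{th:PS}
In the Poisson channel, a Lipschitz estimator $a$ is admissible on $H$ if and only if $a=a_\pi$ for a recurrent generalized prior $\pi$.
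\end{theorem}

\begin{proof}
Necessity is Theorem \ref{th:PN}. Conversely, let $a=a_\pi$ with $\pi$ recurrent. Take $h\in L^2(M)$ with $0\leq h\leq1$ and $\cE(h)<\varepsilon$. Let $\mu(x)$ be the smallest median of $h$ under $\PP_x$.

Put $\omega=\sqrt{A+W}$. By Lemma \ref{lem:W} iii), $\Gamma_x(\omega)\leq\Gamma_x(W)/\omega^2\leq C\omega$. This is at most $\omega^2/8$ if the constant $A$ is large enough. Lemma \ref{lem:wp}, the Mecke formula, Lemma \ref{lem:W} ii) and (\ref{eq:energy}) give
$$\int(\mu(x)-h(y))^2\,W\,dJ\leq8\int\omega(x,y)^2\sum_{s\in y}\big(h(y)-h(y-\delta_s)\big)^2\,dJ\leq C\varepsilon.$$
Since $\int h^2W\,dJ<\infty$, we can choose $K$ so large that $u(x)=\mu(x)\mathbf 1_{\{\|x\|_{L^2(\nu)}\leq K\}}$ still satisfies
\begin{equation}\label{eq:uh}
\int(u(x)-h(y))^2\,W\,dJ\leq C\varepsilon.
\end{equation}
The measure $\Pi=u^2\pi$ is finite and has bounded support in $H$, so its Bayes risk is finite. Its likelihood ratio is $Gm$, where $G(y)=\pi_y(u^2)$. By (\ref{eq:uh}),
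\begin{equation}\label{eq:Gh}
\|\sqrt G-h\|_{L^2(M)}^2\leq C\varepsilon.
\end{equation}

Fix $y$. Let $\xi(x)=(x-a(y))/\sqrt{a(y)}\in L^2(\nu)$, $c=\pi_y(u)$ and $v=u-c$. Then $\pi_y(\xi)=0$ and $G=c^2+\pi_y(v^2)$. By the Cauchy--Schwarz inequality,
$$\|\pi_y(u^2\xi)\|^2=\|\pi_y((2c+v)\,v\xi)\|^2\leq4G\,\pi_y(v^2\|\xi\|^2).$$
Also $v^2\leq2(u-h(y))^2+2\pi_y((u-h(y))^2)$. By (\ref{eq:ell}) and Lemma \ref{lem:W} i) and ii),
$$G\,\cL(a_\Pi,a)\leq\frac{\|\pi_y(u^2\xi)\|^2}{G}\leq C\pi_y(v^2W)\leq C\pi_y\big((u-h(y))^2W\big).$$
Integrating with respect to $M$, we obtain $\Delta(\Pi,a)\leq C\varepsilon$.

Apply this construction to the functions $h_n$ in the definition of recurrence, with $\varepsilon_n\to0$. By (\ref{eq:Gh}), $m_{\Pi_n}\to m$ in probability. Lemma \ref{lem:blyth} concludes the proof.
\end{proof}

\section{Admissibility and recurrence: the Gaussian case}
\label{sec:gauss}

\subsection{The complete class theorem}

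In the Poisson case the prior was read off from the posterior at the empty configuration. In the finite-dimensional Gaussian case it is $e^{\|x\|^2/2}$ times the posterior at $y=0$. On the Wiener space this recipe fails: the point $0$ is negligible, and $\|x\|$ may be infinite. The following lemma takes its place. For a function $F$ of $(x,z)\in\R^\N\times\R^\N$, let $E_kF$ be its integral over $z_1,\dots,z_k$ against the standard Gaussian density $\phi_k$.

\begin{lemma}\label{lem:factor}
Let $Q$ be a $\sigma$-finite measure on $\R^\N\times\R^\N$ such that
\begin{equation}\label{eq:qi}
\int F(x,z+q)\,dQ=\int F(x,z)\,e^{\langle q,z\rangle-\|q\|^2/2}\,dQ,\qquad F\geq0,\ q\in c_{00}.
\end{equation}
\begin{itemize}
\item[i)] We have $\int E_kF\,dQ=\int F\,dQ$ for all $k$ and all $F\geq0$.
\item[ii)] Suppose that there are non-negative $h_n\in L^2(Q)$ such that $h_n\to1$ a.e.\ and $\sup_k\|h_n-E_kh_n\|_{L^2(Q)}\to0$. Then $Q=\pi\otimes\PP$ for a $\sigma$-finite measure $\pi$.
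\end{itemize}
\end{lemma}

\begin{proof}
i) By (\ref{eq:qi}), the measure $Q'=Q/\phi_k(z)$ is invariant under translations of $z$ by $\R^k$. Tonelli's theorem gives
\begin{align*}
\int E_kF\,dQ&=\int_{\R^k}\int F(x,z+q)\phi_k(z+q)\phi_k(z)\,dQ'\,dq\\
&=\int_{\R^k}\int F(x,z)\phi_k(z)\phi_k(z-q)\,dQ'\,dq=\int F\,dQ.
\end{align*}

ii) By i), the $E_k$ are decreasing orthogonal projections in $L^2(Q)$. So $E_kh_n$ converges in $L^2(Q)$, as $k\to\infty$, to a function $u_n$. We have $\|u_n-h_n\|_{L^2(Q)}\to0$, and hence $u_n\to1$ a.e.\ along a subsequence. The function
$$\rho=\sum_n2^{-n}\frac{u_n^2}{1+\|u_n\|^2_{L^2(Q)}}$$
is therefore integrable and a.e.\ positive. For every $k$ it agrees a.e.\ with a function which does not depend on $z_1,\dots,z_k$.

It follows from i) that $\int E_kF\,\rho\,dQ=\int F\rho\,dQ$. Since $\rho Q$ is a finite measure, it is determined by its values on cylinder sets. Thus $\rho Q=\pi'\otimes\PP$ with $\pi'$ finite. By Kolmogorov's zero-one law, $\rho$ is a.e.\ a function of $x$ alone. Take $\pi=\pi'/\rho$.
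\end{proof}

\begin{theorem}\label{th:GN}
In the Gaussian channel, let $a$ be admissible on a non-empty set $\Theta\subset\ell^2$. Then there is a recurrent generalized prior $\pi$, carried by the closure of $\Theta$ in $\R^\N$, such that
$$a=a_\pi=\nabla\log m\quad\text{a.e.}$$
The generalized prior of $a$ is unique up to a constant factor.
\end{theorem}

\begin{proof}
\textit{Step 1: the likelihood ratio.} Take $\Pi_n$ from Lemma \ref{lem:stein}, and write $m_n=m_{\Pi_n}$ and $a_n=\nabla\log m_n$. Since $m_n\geq L_{x_0}$, we have $a_n\to a$ in $L^2(\PP_{x_0};\ell^2)$ and $c_n:=\E_{x_0}\log m_n\geq0$. By (\ref{eq:poinc}), $\log m_n-c_n$ is a Cauchy sequence in $L^2(\PP_{x_0})$.

Replace $\Pi_n$ by $e^{-c_n}\Pi_n$, which does not increase $\Delta(\Pi_n,a)$. Along a subsequence, $a_n\to a$ a.e.\ and $m_n$ converges a.e.\ to a positive finite limit.

\textit{Step 2: the posteriors.} Let $\Omega_0$ be the set of $y$ such that $\sum_ix_iy_i$ converges for every atom $x$ of every $\Pi_n$, and such that $m_n(y+q)$ has a positive finite limit for every $q\in c_{00}$ with rational coordinates. Then $\PP(\Omega_0)=1$.

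For $y\in\Omega_0$, the posterior of $\Pi_n$ has Laplace transform $q\mapsto m_n(y+q)/m_n(y)$. Its finite-dimensional marginals therefore have bounded exponential moments of every order, and their transforms converge at rational points. So these posteriors converge weakly to a probability $\pi_y$ on the closure of $\Theta$, and their transforms converge at every $q\in c_{00}$.

Consequently $\Omega_0$ is invariant under $c_{00}$, and with $m=\lim m_n$ relation (\ref{eq:tilt}) holds for all $y\in\Omega_0$ and $q\in c_{00}$. The posterior means converge coordinatewise, so $a=\nabla\log m$ a.e.

Put $M=m\PP$ and $h_n=\sqrt{m_n/m}$. These functions are smooth in any finite set of coordinates on $\Omega_0$. They belong to $L^2(M)$, converge to $1$, and satisfy
\begin{equation}\label{eq:Grec}
\int\|\nabla h_n\|^2\,dM=\tfrac14\E[m_n\|a_n-a\|^2]=\tfrac14\Delta(\Pi_n,a)\to0.
\end{equation}

\textit{Step 3: the prior.} Let $Q$ be the image of $M(dy)\pi_y(dx)$ under $(x,y)\mapsto(x,z)=(x,y-x)$. It is $\sigma$-finite. By the Cameron--Martin formula and (\ref{eq:tilt}),
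\begin{align*}
\int F(x,z+q)\,dQ&=\iint F(x,y-x)\,m(y-q)\pi_{y-q}(dx)\,e^{\langle q,y\rangle-\|q\|^2/2}\,\PP(dy)\\
&=\iint F(x,y-x)\,e^{\langle q,y-x\rangle-\|q\|^2/2}\,\pi_y(dx)M(dy),
\end{align*}
which is (\ref{eq:qi}). Regard $h_n$ as the function $h_n(x+z)$. Lemma \ref{lem:factor} i) and the Poincar\'e inequality in $\R^k$ give
$$\|h_n-E_kh_n\|_{L^2(Q)}^2\leq\int E_k\|\nabla h_n\|^2\,dQ=\int\|\nabla h_n\|^2\,dM.$$
This bound does not depend on $k$, and it tends to zero by (\ref{eq:Grec}). By Lemma \ref{lem:factor} ii), $Q=\pi\otimes\PP$. Hence $M=\int\PP_x\,\pi(dx)$, so $\pi$ is a generalized prior with likelihood ratio $m$. The functions $h_n\wedge1$ show that it is recurrent.

Finally, for any generalized prior of $a$, the function $m$ is determined up to a constant. The posteriors are then determined by their Laplace transforms, through (\ref{eq:tilt}). This determines $J$, and therefore the prior.
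\end{proof}

\subsection{The recurrence criterion}

The proof of Theorem \ref{th:PS} does not carry over, because the posterior mean of the loss may now be infinite. We bound the regret by an entropy instead, and we smooth the cutoff so that it provides its own weight.

\begin{lemma}\label{lem:subg}
Let $\pi$ be a generalized prior such that $a=a_\pi$ is a Lipschitz estimator. Let $g:\bar H\to[0,1]$ be measurable and not $\pi$-negligible, and let $G(y)=\pi_y(g)$. Then, for a.e.\ $y$,
\begin{itemize}
\item[i)] $G\,\|a_{g\pi}-a\|^2\leq2\kappa\,\pi_y(\ell(g,c))$ for every $c>0$;
\item[ii)] $\|\nabla\log G\|^2\leq2\kappa\log(1/G)$ and $\|\nabla G\|^2\leq\kappa\Var_{\pi_y}(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{eq:tilt}) and Fubini's theorem, the gradient of $q\mapsto\log\pi_y(e^{\langle q,\cdot\rangle})$ on $\R^k$ consists, for a.e.\ $q$, of the first $k$ coordinates of $a(y+q)$. This gradient is continuous, so the Lipschitz condition gives
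$$\log\int e^{\langle q,x-a(y)\rangle}\pi_y(dx)\leq\kappa\|q\|^2/2,\qquad q\in c_{00}.$$
Let $\mathcal H$ be the relative entropy of $g\pi_y/G$ with respect to $\pi_y$. The variational formula for entropy yields $\langle q,a_{g\pi}-a\rangle\leq\mathcal H+\kappa\|q\|^2/2$. Optimizing over $q$, we get $\|a_{g\pi}-a\|^2\leq2\kappa\mathcal H$.

Now i) follows from $G\mathcal H=\min_c\pi_y(\ell(g,c))$. By Lemma \ref{lem:bayes}, $\nabla\log G=a_{g\pi}-a$, and $\mathcal H\leq\log(1/G)$ because $g\leq1$. This is the first part of ii). For the second, $\nabla G=\Cov_{\pi_y}(g,x)$, and the bound on the Laplace transform implies $\Var_{\pi_y}\langle q,x\rangle\leq\kappa\|q\|^2$.
\end{proof}

\begin{theorem}\label{th:GS}
In the Gaussian channel, a Lipschitz estimator $a$ is admissible on $\ell^2$ if and only if $a=a_\pi$ for a recurrent generalized prior $\pi$.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{th:GN}. Conversely, let $a=a_\pi$ with $\pi$ recurrent. Take a non-zero $h\in L^2(M)$ with $0\leq h\leq1$ and $\cE(h)<\varepsilon$. Below, $C$ depends only on $\kappa$.

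\textit{Step 1: smoothing the cutoff.} Put $u(x)=\E_xh$ and $V(y)=\pi_y(u)$. By (\ref{eq:poinc}),
$$\int\Var_{\pi_y}(u)\,M(dy)+\|V-h\|_{L^2(M)}^2=\int(u(x)-h(y))^2\,dJ\leq\varepsilon.$$
By Lemma \ref{lem:subg} ii), $\cE(V)\leq\kappa\varepsilon$, and the function $F=\sqrt{1+\log(1/V)}$ satisfies $\|\nabla F\|^2\leq\kappa/2$. Thus $\omega=F+2\sqrt\kappa$ satisfies the hypothesis of Lemma \ref{lem:wp}.

Let $\mu(x)$ be the smallest median of $V^2$ under $\PP_x$. Using (\ref{eq:ell}), Lemma \ref{lem:wp} and $VF\leq1$, we get for $\pi$-a.e.\ $x$
$$\E_x\,\ell(\mu(x)^2,V^4)\leq C\,\E_x[(V^2-\mu(x))^2F^2]\leq C\,\E_x[F^2V^2\|\nabla V\|^2]\leq C\,\E_x\|\nabla V\|^2.$$
Hence $\int\ell(\mu^2,V^4)\,dJ\leq C\varepsilon$.

\textit{Step 2: a finite prior on $\R^\N$.} The function $\|a\|$ has a bounded gradient, so $\E_x\|a\|^2<\infty$ for $\pi$-a.e.\ $x$. Let $g(x)=\mu(x)^2\mathbf 1_{\{\E_x\|a\|^2\leq K\}}$ and $G(y)=\pi_y(g)$. Since $\ell(0,V^4)=V^4$ is $J$-integrable, for $K$ large we have
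$$\int\ell(g,V^4)\,dJ\leq C\varepsilon.$$
By (\ref{eq:ell}), the measure $g\pi$ is finite and $\|\sqrt G-V^2\|_{L^2(M)}^2\leq C\varepsilon$.

Set $\psi=\sqrt{Gm}$, so that $2\nabla\psi=a_{g\pi}\psi$. Lemma \ref{lem:subg} i) with $c=V(y)^4$ gives
\begin{equation}\label{eq:psi}
\E\|2\nabla\psi-a\psi\|^2\leq C\varepsilon.
\end{equation}
Moreover $\E[\|a\|^2\psi^2]\leq K\int g\,d\pi<\infty$. It follows that $\psi\in\mathbb D$.

\textit{Step 3: a finite prior on $\ell^2$.} Let $\Pi^k$ be the image of $g\pi$ under $x\mapsto(x_1,\dots,x_k,0,\dots)$. Its Bayes risk is finite, since the estimator $(y_1,\dots,y_k,0,\dots)$ has risk $k$ on $\R^k$. Its likelihood ratio is $\psi_k^2=\E[\psi^2\mid y_1,\dots,y_k]$. For $i\leq k$ we have
$$\psi_k^2\,(a_{\Pi^k})_i=\E[\psi^2(a_{g\pi})_i\mid y_1,\dots,y_k].$$
By the conditional Cauchy--Schwarz inequality, $\E\|\nabla\psi_k\|^2\leq\E\|\nabla\psi\|^2$. By martingale convergence, $\psi_k\to\psi$ in $L^2(\PP)$. So $\psi_k\to\psi$ weakly in $\mathbb D$, with $\|\psi_k\|_{\mathbb D}\leq\|\psi\|_{\mathbb D}$, and the convergence is strong. From (\ref{eq:mult}) with $f=\|a\|$, and (\ref{eq:psi}), we deduce
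$$\lim_{k\to\infty}\Delta(\Pi^k,a)=\lim_{k\to\infty}\E\|2\nabla\psi_k-a\psi_k\|^2\leq C\varepsilon.$$

Apply the construction to the functions $h_n$ in the definition of recurrence, with $\varepsilon_n\to0$ and $k=k_n$ large enough. The corresponding functions $V_n$ and $G_n$ tend to $1$ in probability. We obtain priors $\Pi_n$ on $\ell^2$ such that $\Delta(\Pi_n,a)\to0$ and $m_{\Pi_n}\to m$ in probability. Lemma \ref{lem:blyth} concludes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Poisson channels}

\noindent\textit{Example 1) Kernel smoothers.} Suppose that $a(y,t)=b(t)+\sum_{s\in y}K(s,t)$, with $K>0$, is admissible on some $\Theta$. By Theorem \ref{th:PN} it satisfies (\ref{eq:sym}). Taking $y=\emptyset$ and $y=\delta_r$, we get
$$b(s)K(s,t)=b(t)K(t,s),\qquad K(r,s)K(s,t)=K(r,t)K(t,s).$$
Hence $K(r,t)/b(t)$ does not depend on $t$. It is also symmetric, so it is constant. A smoother with a strictly positive kernel is thus inadmissible unless it ignores the positions of the points.

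\medskip
\noindent\textit{Example 2) An unknown background level.} Let $|\nu|=1$ and $x=r+\varphi$. Give $r>0$ the measure $r^{\beta-1}dr$, where $\beta>0$. Independently, give $\varphi$ any probability law on the functions with values in $[\lambda,\lambda+1]$. Then $a_\pi$ is admissible on $H$ if and only if $\beta\leq1$.

We first check the Lipschitz condition. Given $\varphi$ and a configuration $y$ of $k$ points, $r$ is a mixture of gamma laws of shapes $\beta+k-i$, $0\leq i\leq k$. The weights are $w_i\propto e_i\,\Gamma(\beta+k-i)$, where $e_i$ is the $i$-th elementary symmetric function of $(\varphi_s)_{s\in y}$ and $\Gamma$ is Euler's function. Since $(i+1)e_{i+1}\leq(\lambda+1)(k-i)e_i$, we have $w_{i+1}/w_i\leq C/(i+1)$. So $i$ has bounded moments, which gives $\pi_y((r-k)^2)\leq C(1+k)$ and $a_\pi\geq\max(\lambda,k-C)$. Therefore $D_sa_\pi(y,t)=\Cov_{\pi_y}(x_s,x_t)/a_\pi(y,s)$ is bounded.

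If $\beta\leq1$, then $M(|y|=k)\leq C$. By (\ref{eq:energy}), the functions $h_n=(1-\log(1+|y|)/\log n)_+$ show that $\pi$ is recurrent.

Now let $\beta>1$. For bounded $h\in L^2(M)$, let $\bar h(j)$ be the mean of $h$ when $j$ independent points of law $\nu$ are added to a Poisson process with random intensity $\varphi$. By Jensen's inequality,
$$\sum_j(j+1)^{\beta-1}\bar h(j)^2<\infty,\qquad\sum_j(j+1)^\beta(\bar h(j+1)-\bar h(j))^2\leq C\cE(h).$$
Hence $\bar h(0)^2\leq C\cE(h)$, and $\pi$ is not recurrent. Theorem \ref{th:PS} gives the result in both cases.

\medskip
The next result shows that $\bar H$ cannot be replaced by a space of functions in Theorem \ref{th:PN}. The existence of singular random measures with absolutely continuous moments is well known; see \cite{BPR}.

\begin{prop}
Let $\nu$ be the uniform probability on $S=\{-1,1\}^\N$. There is an estimator, admissible on $H$, whose generalized prior is unique up to a constant and gives no mass to the measures absolutely continuous with respect to $\nu$.
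\end{prop}

\begin{proof}
Let $(\sigma_j)_{j\geq1}$ be independent uniform signs and $b_j=(j+1)^{-1/2}$. Let $Z$ be the random product probability on $S$ under which $t_j$ has mean $\sigma_jb_j$. By Kakutani's theorem, $Z$ is singular with respect to $\nu$. Put $Z_n(t)=\prod_{j\leq n}(1+\sigma_jb_jt_j)$. Let $\pi$ be the law of $\lambda\nu+Z$, and $\Pi_n$ the law of $\lambda+Z_n\in H$.

If $Z_n'$ is an independent copy of $Z_n$, the $k$-th moment of $\langle Z_n,Z_n'\rangle_{L^2(\nu)}$ is at most $\prod_j\cosh(kb_j^2)\leq e^{k^2/2}$. Let $f_{k,n}$ be the density of the $k$-th moment measure of $\Pi_n$. It is a martingale in $n$, and
$$f_{k,n}\geq\lambda^k,\qquad\int f_{k,n}=(1+\lambda)^k,\qquad\int f_{k,n}^2\leq(1+\lambda)^{2k}e^{k^2/2}.$$
So $f_{k,n}$ converges a.e.\ and in $L^2$ to the density of the $k$-th moment measure of $\pi$. Thus $\pi$ is a generalized prior, $m_{\Pi_n}\to m$ a.e., and $a_n:=a_{\Pi_n}\to a:=a_\pi$ a.e.

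Since $|a_n|=|a|=1+\lambda$, we have
$$\Delta(\Pi_n,a)=e^{-1-\lambda}\sum_{k\geq1}\frac1{(k-1)!}\int_{S^k}f_{k,n}\log\frac{a_n}{a}\,d\nu^{\otimes k}.$$
The positive part of the integrand tends to zero a.e.\ and is at most $f_{k,n}\log(f_{k,n}/\lambda^k)$. This bound is uniformly integrable in $n$, and by Jensen's inequality its integral is at most $Ck^2(1+\lambda)^k$. Hence $\Delta(\Pi_n,a)\to0$, and $a$ is admissible by Lemma \ref{lem:blyth}.

If $\pi'$ is another generalized prior of $a$, then $e^{-|x|}\pi'$ has, after normalization, the same moment measures as $\pi$. In particular $|x|=1+\lambda$ almost surely under it. Moments determine a random measure of bounded mass, so $\pi'$ is proportional to $\pi$.
\end{proof}

\subsection{Gaussian channels}

\noindent\textit{Example 3) A prior outside $\ell^2$.} Let $\sum b_i^4<\infty$ and $\sum b_i^2=\infty$, and let the coordinates $x_i=\pm b_i$ be independent and symmetric under $\pi$. The martingale $\prod_{i\leq n}e^{-b_i^2/2}\cosh(b_iy_i)$ has second moment $\prod_{i\leq n}\cosh(b_i^2)$, which is bounded. So $\pi$ is a generalized prior, and it is recurrent because it is finite. The estimator $a_i(y)=b_i\tanh(b_iy_i)$ takes values in $\ell^2$ a.s.\ and is Lipschitz. By Theorems \ref{th:GN} and \ref{th:GS} it is admissible on $\ell^2$, and its only prior gives no mass to $\ell^2$.

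\medskip
\noindent\textit{Example 4) A Stein effect which no finite section detects.} Let $b_i^2=16\log(i+1)$ and $\Lambda_i=e^{b_iy_i-b_i^2/2}$ for $i\geq1$. Consider
$$a_i(y)=b_i\Lambda_i/(1+\Lambda_i).$$
For each $k$, the estimator $(a_1,\dots,a_k)$ is Bayesian for the uniform law on $\prod_{i\leq k}\{0,b_i\}$, so it is admissible on $\R^k$. Since $a_i^2\leq b_i^2\sqrt{\Lambda_i}$ and $\E_x\sqrt{\Lambda_i}\leq e^{2x_i^2}(i+1)^{-3/2}$, the full estimator $a$ has finite risk on $\ell^2$. Nevertheless it is inadmissible.

Indeed $a=a_\pi$, where $\pi$ is the counting measure on the finitely supported sequences with $x_i\in\{0,b_i\}$, and $m=\prod_i(1+\Lambda_i)$. Suppose that $\pi$ is recurrent, and put $u_n(x)=\E_xh_n$. Then $u_n\in L^2(\pi)$, $u_n\to1$ pointwise, and $\int\Var_{\pi_y}(u_n)\,M(dy)\leq\cE(h_n)\to0$.

The last integral is the Dirichlet form of Eaton's chain $x\to Y\to x'$ \cite{Eaton}, which would therefore be recurrent. This chain changes the coordinates independently, with probabilities $p_i=\E[\Lambda_i/(1+\Lambda_i)]$, and $c(i+1)^{-3}\leq p_i\leq1/2$. Its return probability after $n$ steps is
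$$\prod_i\frac{1+(1-2p_i)^n}{2}\leq e^{-c'n^{1/3}},$$
which is summable. So $\pi$ is not recurrent, and $a$ is inadmissible by Theorem \ref{th:GN}.

\end{document}
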